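# Guarding a Boundary from the Interior: Fast Targets at High Arrival Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a unit-speed vehicle that defends one edge of a rectangle, called the deadline, of width $W$. Targets appear uniformly on the opposite edge at Poisson rate $\lambda$ and translate towards the deadline at speed $v>1$. Existing policies keep the vehicle on the deadline, where it can capture at most a fraction $\sqrt{2/(\lambda W)}$ of the targets. We ask what is gained by leaving it, as $\lambda\to\infty$ in a fixed rectangle. When $v$ exceeds an explicit constant $v_0\approx1.341$, we show that the optimal causal capture fraction is
$$(1-v^{-2})^{-1/4}\sqrt{2/(\lambda W)}\,\big(1-\Theta(\lambda^{-1/3})\big),$$
and we give a policy, based on weighted longest paths, with this performance. When $1<v\le v_0$, we show that the limiting gain exceeds 22%. The leading term above is unattainable below a critical speed, which lies between $1.025$ and $v_0$. The main tool is an explicit limit law for the steps of a longest path through Poisson points with stationary boundary values.

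## I. Introduction

A vehicle that protects a perimeter must decide which intruders to pursue and where to meet them. When the intruders are faster than the vehicle, it is natural to wait for them on the perimeter, since this leaves the most time for each interception. In this paper we show that waiting there is suboptimal at high arrival rates, and we quantify the loss.

Static routing problems with moving objects are studied in [2], [3]. For objects that share one velocity and are slower than the vehicle, Hammar and Nilsson [2] reduce the problem to a Euclidean one by a linear change of coordinates. Dynamic vehicle routing, in which demands arrive over time [4], was extended to translating demands in [5].

The boundary guarding problem is due to Smith, Bopardikar and Bullo [1]. For fast demands they propose the Longest Path policy, which stays on the deadline. They compare it with a non-causal version. For environments of length $L\ge vW$, they also bound its capture fraction from below by a quantity asymptotic to $\sqrt{2/(\pi\lambda W)}$. The method was later applied to demands with exact service times [6] and to radially incoming targets [7]. The authors of [7] note that staying on the perimeter may be suboptimal in their setting.

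Longest paths through Poisson points are the subject of Hammersley's last passage percolation [8]–[11]. Paths confined to a strip are studied in [12], and paths with an energy constraint in [13]. Ma and Karaman [14] apply last passage percolation to a vehicle with limited sensing range. Martin, Sly and Zhang [15] determine the local statistics of optimal paths in the exponential lattice model.

*Contributions:* We ask how many more demands can be captured if the vehicle uses the interior of the environment. According to [1, Lemma IV.3], nothing is gained. However, a vehicle that retreats towards the deadline while moving sideways reaches a wider cone of demands than the one used in that lemma. Each retreat uses up distance to the deadline, which must be recovered during easier transitions. The difficulty is to decide whether a longest path for the wider cone recovers as much distance as it uses.

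We show that this balance is governed by the Lorentzian length of the path. To compute that length, we prove that the steps of a rightmost longest path with stationary boundary values follow, on average and in the limit, a bivariate exponential law of Gumbel [16] (Theorem V.1). This is a Poisson counterpart of some of the formulas in [15], obtained by a different argument. It gives the constants
$$\tau_0:=\tfrac{\sqrt\pi}{2}\,e^2K_0(2)\approx0.7458,\qquad v_0:=1/\tau_0\approx1.341, \tag{1}$$
where $K_0$ is the modified Bessel function of the second kind.

For $v>v_0$ we introduce the Weighted Longest Path policy. As $\lambda\to\infty$, it improves on the best policy that stays on the deadline by the factor $(1-v^{-2})^{-1/4}$, and no policy improves on it by more. Its relative error has order $\lambda^{-1/3}$, which is optimal among causal policies. The estimates are uniform over $L\le vW$ once $\lambda L^2/W$ is large (Corollary V.4); the case $L<vW$ was left open in [1]. For $1<v\le v_0$ we prove a limiting gain of more than 22%, and we show that the formula fails below a critical speed (Theorem VI.2). We bound this speed but do not determine it.

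Section II states the problem, and Section III collects estimates on longest paths. Section IV describes the feasible motions and gives upper bounds. Sections V and VI treat $v>v_0$ and $1<v\le v_0$, respectively.

## II. Problem Formulation

We use the model of [1]. The environment is $[0,W]\times[0,L]$, and the deadline is its edge at height $L$. Starting at time $s=0$, demands appear at Poisson rate $\lambda$ at independent uniform positions on the edge at height $0$. They move upwards at speed $v>1$.

The vehicle has position $(X(s),Y(s))$ in the environment and speed at most one. A demand is captured if the vehicle meets it at a height of at most $L$, and otherwise it escapes. Let $n_{\rm capt}(s)$ and $n_{\rm esc}(s)$ count the two outcomes up to time $s$.

*Policies:* A policy selects a trajectory as a function of the demands, and it may be randomized. It is *causal* if the trajectory up to time $s$ does not depend on demands generated after $s$. In particular, a causal policy may remember a plan. A *deadline policy*, causal or not, has $Y\equiv L$. All the policies proposed in [1] for fast demands are deadline policies.

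*Problem Statement:* The capture fraction of a policy $P$ is
$$\mathbb F_{\rm cap}(P):=\limsup_{s\to\infty}\mathbb E\Big[\frac{n_{\rm capt}(s)}{n_{\rm capt}(s)+n_{\rm esc}(s)}\Big].$$
We seek the supremum $\mathbb F^*$ of $\mathbb F_{\rm cap}$ over causal policies, for large $\lambda$. We write
$$u:=\frac1v,\qquad \kappa:=\frac1{\sqrt{1-u^2}},\qquad F_{\rm dl}:=\sqrt{\frac{2}{\lambda W}},\qquad F_v:=\sqrt\kappa\,F_{\rm dl}.$$
The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute, except for the dependence shown in subscripts.

## III. Preliminary Combinatorial Results

We review two known theorems and derive the estimates that we need from them.

### A. Longest Paths Through Poisson Points

Let $\Pi$ be a Poisson process of intensity $2$ in the $(t,x)$-plane. We call $t$ time, and "right" means larger $x$. A *path* is a 1-Lipschitz function $x=\gamma(t)$ on a compact interval. A *random path* may depend on $\Pi$ and on independent randomness. Let $N(\gamma)$ be the number of points of $\Pi$ on the graph of $\gamma$, and define the *Lorentzian length*
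$$\sigma(\gamma):=\int\sqrt{1-\gamma'(t)^2}\,dt .$$
Let $G_\ell(x,y)$ be the maximum of $N$ over paths from $(0,x)$ to $(\ell,y)$, or $-\infty$ if there is no such path.

In the coordinates $(t+x,t-x)$, the process $\Pi$ has intensity one and the points on a path form an increasing sequence. Hence $G_\ell(0,y)$ has the law of the length of a longest increasing sequence in a square of side $m=\sqrt{\ell^2-y^2}$. The mean of this length lies between $2m-Cm^{1/3}$ and $2m$, which gives the following form.

**Theorem III.1 (Mean length, [8], [10]).** *For $\ell>0$ and $|y|\le\ell$,*
$$2\ell-2y^2/\ell-C\ell^{1/3}\le\mathbb E\,G_\ell(0,y)\le2\ell .$$

### B. Stationary Heights

A *$\rho$-walk* is a function $B:\mathbb R\to\mathbb Z$ with $B(0)=0$ whose upward and downward unit jumps form independent Poisson processes of rates $\rho$ and $1/\rho$. At a jump it takes the larger value. Given a $\rho$-walk independent of $\Pi$, define the *height*
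$$h(t,y):=\max_x\,[B(x)+G_t(x,y)].$$

**Theorem III.2 (Stationarity, [9], [11]).** *We have $\mathbb E\,h(t,0)=(\rho+1/\rho)t$. Let $\varphi\ge0$ be deterministic, continuous and piecewise linear, with slopes in $\{-1,0,1\}$. Then the upward and downward jumps of $x\mapsto h(\varphi(x),x)$ form independent Poisson processes of intensities $\rho(1+\varphi')$ and $(1-\varphi')/\rho$.*

For constant $\varphi$ this is [11, Section 2]. For slopes $\pm1$ it is the Burke property of [9], and mixed curves follow by approximation with such staircases. By symmetry, the theorem also holds with time reversed.

**Lemma III.3 (Random walk estimates).**

*(i) If $B$ is a $\rho$-walk with $\frac12\le\rho\le2$, $\bar B:=B-\mathbb EB$ and $0<\varepsilon\le1$, then $\mathbb E\sup_x(|\bar B(x)|-\varepsilon|x|)\le C/\varepsilon$.*

*(ii) Let $P_k(y)$ be the probability that the sum of two independent 1-walks is at most $k$ throughout $[0,y]$. For each integer $k\ge0$, we have $P_k(y)\sim(k+1)/\sqrt{2\pi y}$ as $y\to\infty$.*

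*Proof.* On each half-line, $\exp(\frac\varepsilon4(\pm\bar B(x)-\varepsilon|x|))$ is a supermartingale in $|x|$. Thus the supremum in (i) exceeds $r$ with probability at most $4e^{-\varepsilon r/4}$.

By reflection, $P_k(y)$ is the probability that the sum at $y$ lies in $\{-k-1,\dots,k\}$. The sum has variance $4y$, so (ii) follows from the local central limit theorem. ∎

### C. Paths with Free Endpoints

The next estimates use comparison with stationary heights, a method taken from [10].

**Lemma III.4 (Cost of displacement).** *Let $\ell\ge8$ and $\varepsilon=\ell^{-1/3}$. Then*
$$Q_\ell:=\sup_{x,y}\,[G_\ell(x,y)+2\varepsilon|y-x|-\varepsilon|x|]$$
*satisfies $\mathbb E\,Q_\ell\le2\ell+C\ell^{1/3}$.*

*Proof.* Take heights $h_\pm$ with $\rho_\pm-1/\rho_\pm=\mp3\varepsilon$. Then $\rho_\pm\in[\frac12,2]$ and $\rho_\pm+1/\rho_\pm\le2+3\varepsilon^2$. By Theorem III.2,
$$G_\ell(x,y)\le h_\pm(\ell,y)-h_\pm(0,x)=h_\pm(\ell,0)\mp3\varepsilon(y-x)+\bar B'_\pm(y)-\bar B_\pm(x),$$
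where $\bar B_\pm$ and $\bar B'_\pm$ are centered walks. Use the upper sign when $y\ge x$ and the lower sign otherwise. Since $|y-x|+|x|\ge(|x|+|y|)/2$, Lemma III.3(i) gives
$$\mathbb E\,Q_\ell\le\mathbb E\max_\pm h_\pm(\ell,0)+C/\varepsilon .$$
Both heights are at least $G_\ell(0,0)$, so their maximum is at most $h_+(\ell,0)+h_-(\ell,0)-G_\ell(0,0)$. Theorems III.1 and III.2 complete the proof. ∎

**Corollary III.5 (Location of the endpoint, cf. [10]).** *Let $B$ be a 1-walk independent of $G_\ell$, and let $\xi$ be the largest $|y|$ among the maximizers of $G_\ell(0,y)+B(y)$. Then $\mathbb E\,\xi\le C\ell^{2/3}$.*

*Proof.* For $\ell<8$ use $\xi\le\ell$. For $\ell\ge8$, comparing a maximizer with $y=0$ gives $\varepsilon\xi\le Q_\ell-G_\ell(0,0)+\sup_y(B(y)-\varepsilon|y|)$. The right side has mean at most $C\ell^{1/3}$. ∎

**Lemma III.6 (Cost of a prescribed start).** *If $S\ge1$ and $S^{-1/3}\le\varepsilon\le1$, then*
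$$\mathbb E\sup_{x,y}\,[G_S(x,y)-\varepsilon|x|]\le2S-cS^{1/3}+C/\varepsilon .$$

*Proof.* Put $J(y):=\sup_x[G_S(x,y)-\varepsilon|x|]$ and $J^*:=\sup_yJ(y)$. For an independent 1-walk $B$, let
$$\Phi:=\mathbb E\big[\sup_y(J(y)+B(y))\,\big|\,\Pi\big]\ge J^*.$$
The time-reversed Theorem III.2 and Lemma III.3(i) give $\mathbb E\Phi\le2S+C/\varepsilon$. Therefore, by Theorem III.1, the variable
$$D:=\sum_\pm\big(J^*-G_S(0,\pm S^{2/3})\big)$$
satisfies $\mathbb ED\le C_1S^{1/3}$ for an absolute constant $C_1$. Both of its terms are nonnegative.

Given $y$, choose $y'\in\{\pm S^{2/3}\}$ with $|y'-y|\ge S^{2/3}$. Since $J(y)-J(y')\le D$,
$$\sup(J+B)\ge J(y)+B(y)+(B(y')-B(y)-D)^+.$$
Let $\psi(d):=\mathbb E(B(S^{2/3})-d)^+$, which is convex and decreasing. By Jensen's inequality, running the walk for longer can only increase this expectation. Averaging over $B$ and then taking the supremum over $y$ thus gives $\Phi\ge J^*+\psi(D)$. Finally, $\mathbb E\psi(D)\ge\psi(C_1S^{1/3})\ge cS^{1/3}$, by Jensen's inequality and the central limit theorem. ∎

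## IV. Reachable Demands and Upper Bounds

The results of this section hold for every $v>1$. We first choose coordinates in which the demands are at rest, and then bound the capture fraction.

### A. Reachable Demands

Let $n:=\sqrt{\lambda\kappa/(2W)}$, so that $F_v=2n/\lambda$. To the position $(X,Y)$ at time $s$ we assign
$$t=n(s-uY),\qquad x=\frac n\kappa\Big(X-\frac W2\Big),\qquad z=\frac n{\kappa^2}(L-Y).$$
This is an analogue, for fast demands, of the map in [2]. We call $z$ the *depth*, and we set
$$\omega:=\frac{nW}{2\kappa},\qquad Z:=\frac{nL}{\kappa^2},\qquad T:=\frac{nL}{v},\qquad H:=\min\{Z/2,\,T,\,\omega\}.$$

The coordinates $(t,x)$ of a demand do not change as it moves. They form a Poisson process of intensity $\lambda\kappa/(n^2W)=2$ on $[0,\infty)\times[-\omega,\omega]$, which we extend independently to the process $\Pi$. The vehicle captures a demand exactly when their $(t,x)$-coordinates agree. When the vehicle is at $(t,x,z)$, the demands generated so far are those with time coordinate at most
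$$t+T(1-z/Z). \tag{2}$$

**Lemma IV.1 (Vehicle motion).** *Parametrized by $t$, the feasible trajectories are exactly the Lipschitz curves in $\{|x|\le\omega,\ 0\le z\le Z\}$ that satisfy, almost everywhere,*
$$x'(t)^2+(z'(t)+u)^2\le1. \tag{3}$$

*Proof.* We have $dz+u\,dt=n(u\,ds-dY)$, and hence
$$dt^2-dx^2-(dz+u\,dt)^2=(n/\kappa)^2(ds^2-dX^2-dY^2).$$
Along a feasible trajectory, $dt/ds\ge n(1-u)>0$. Along a curve satisfying (3), $n\,ds/dt=\kappa^2(1-u(z'+u))\ge\kappa^2(1-u)>0$. Thus either parameter may be used, and the two speed constraints are equivalent. ∎

In particular, $x(\cdot)$ is a path. Let $N[0,t]$ be the number of points of $\Pi$ on it during $[0,t]$. Then $N[0,ns-T]\le n_{\rm capt}(s)\le N[0,ns]$. Moreover, $(n_{\rm capt}(s)+n_{\rm esc}(s))/(\lambda s)\to1$ in $L^1$. It follows that
$$\mathbb F_{\rm cap}(P)=F_v\,\limsup_{t\to\infty}\frac{\mathbb E\,N[0,t]}{2t}. \tag{4}$$

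**Lemma IV.2 (Following a path).** *Suppose the vehicle is at $(t,0,z)$ with $t\ge0$ and $0<z\le H$, and let $\ell\le z/2$. Then all demands with time coordinate in $[t,t+\ell]$ have been generated. The vehicle can follow any path $\gamma$ from $(t,0)$ to $(t+\ell,0)$, capture $N(\gamma)$ demands, and finish at depth*
$$z^+=\min\{H,\ z+\sigma(\gamma)-u\ell\}.$$

*Proof.* The first claim follows from (2), since $z\le Z/2$ and $\ell\le T/2$. For the second, set $z'=\beta\sqrt{1-\gamma'^2}-u$, with the constant $\beta\in[0,1]$ chosen so that the final depth is $z^+$. Then (3) holds. The depth stays in $[z-\ell,z+\ell]\subset(0,Z)$, and $|\gamma|\le\ell/2\le\omega$. ∎

**Remark IV.3 (Two demands).** Let $v=2$, with the vehicle at $(0,L)$ and demands at $(0,L-3)$ and $(\sqrt3,L-6)$. The vehicle can meet the first at $(0,L-1)$ after one time unit, and the second at $(\sqrt3,L)$ two units later. On the deadline it would have only $3/2$ time units to cover the distance $\sqrt3$. Thus [1, Lemma IV.3] does not hold as stated. The reachability condition in its proof is exact on the deadline, but too restrictive in the interior. □

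### B. Capture Fraction Upper Bounds

**Theorem IV.4 (Upper bounds).** *Let $v>1$.*

*(i) Every deadline policy satisfies $\mathbb F_{\rm cap}\le F_{\rm dl}$.*

*(ii) Every policy satisfies $\mathbb F_{\rm cap}\le F_v$.*

*(iii) If $T\ge8$, then every causal policy satisfies $\mathbb F_{\rm cap}\le(1-cT^{-2/3})F_v$.*

*Proof.* The vehicle's path on $[0,t]$ extends to a path from $(-\omega,0)$ to $(t+\omega,0)$. Hence $\mathbb EN[0,t]\le2(t+2\omega)$, and (4) gives (ii). For a deadline policy, $x(\cdot)$ is still 1-Lipschitz if $\kappa$ is replaced by $1$ in the definitions of $n$ and $x$. The same argument then gives (i).

For (iii), let $\varepsilon:=T^{-1/3}$, $x_j:=x(jT)$ and $d_j:=|x_{j+1}-x_j|\le T$. Let $N_j$ count the captures with $t\in[jT,(j+1)T]$. By (2) and causality, $x_{j-1}$ is independent of the points of $\Pi$ after time $jT$. For $j\ge1$ we may therefore apply Lemmas III.4 and III.6 with the origin moved to $(jT,x_{j-1})$. For every integer $k\ge1$ this gives
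$$\mathbb EN_j+2\varepsilon\,\mathbb Ed_j-\varepsilon\,\mathbb Ed_{j-1}\le2T+CT^{1/3},$$
$$\mathbb E(N_j+\dots+N_{j+k-1})-\varepsilon\,\mathbb Ed_{j-1}\le2kT-c(kT)^{1/3}+CT^{1/3}.$$
Fix $k$ with $ck^{1/3}\ge2C+1$. Add the two inequalities and sum over $j=1,\dots,m$. The terms in $d_j$ telescope, so as $m\to\infty$,
$$(k+1)\,\mathbb EN[0,mT]\le m\big(2(k+1)T-T^{1/3}\big)+O(1).$$
The claim follows from (4). ∎

Bound (i) is sharp as $\lambda\to\infty$. By Theorem III.1, it is approached by following longest paths on the deadline over consecutive intervals of duration $\min\{T,\omega\}$, each starting and ending at $x=0$.

## V. Demand Speed Greater Than $v_0$

By Lemma IV.2, a path of duration $\ell$ costs no depth if $\sigma\ge u\ell$. In this section we compute the Lorentzian length of a longest path, and then use it to design a policy.

### A. The Steps of a Longest Path

Let $B_0$ and $B_1$ be 1-walks, independent of each other and of $\Pi$. Give a path on $[0,\ell]$ the value
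$$V(\gamma):=B_0(\gamma(0))+N(\gamma)+B_1(\gamma(\ell)).$$
This function is upper semicontinuous in the uniform topology. For the pointwise maximum and minimum of two paths it satisfies
$$V(\gamma_1\vee\gamma_2)+V(\gamma_1\wedge\gamma_2)=V(\gamma_1)+V(\gamma_2). \tag{5}$$
Hence, among paths starting in a given compact interval, the maximizers form a compact set closed under $\vee$, and there is a rightmost one.

Fix $M>8$ and put $w:=M\ell^{2/3}$. Let $\Gamma$ be the rightmost maximizer among paths with $|\gamma(0)|\le w$. A *step* is a pair $p,q$ of consecutive points of $\Pi$ on $\Gamma$. If $q-p=(\Delta t,\Delta x)$, the *type* of the step is $(a,b):=(\Delta t+\Delta x,\Delta t-\Delta x)$. For a set $\mathcal A$, let $\mu_{\ell,M}(\mathcal A)$ be the expected number of steps with type in $\mathcal A$, divided by $2\ell$.

**Theorem V.1 (Step law).** *Let $\mu$ be the probability measure on $(0,\infty)^2$ with*
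$$\mu\big((a,\infty)\times(b,\infty)\big)=e^{-2a-2b-ab},$$
*whose density is $f(a,b)=(3+2a+2b+ab)\,e^{-2a-2b-ab}$. Then*
$$\limsup_{\ell\to\infty}\|\mu_{\ell,M}-\mu\|_{\rm TV}\le CM^{-1/3}.$$
*Moreover, for $\ell\ge8$,*
$$\mathbb E|\Gamma(\ell)|\le CM\ell^{2/3},\qquad\mathbb E\big(G_\ell(0,0)-N(\Gamma)\big)^+\le CM\ell^{1/3}. \tag{6}$$

*Proof.* We show that $\Gamma$ has at least $(2-o(1))\ell$ steps on average, and that, after discarding few of them, their types have intensity at most $(2+o(1))\ell f$. Throughout, $o(1)$ refers to $\ell\to\infty$ with $M$ fixed.

*1) The number of steps.* Let $\varepsilon:=\ell^{-1/3}$ and $U:=\sum_{i=0,1}\sup_x(B_i(x)-\varepsilon|x|)$. Then
$$G_\ell(0,0)\le V(\Gamma)\le N(\Gamma)+U+\varepsilon w+\varepsilon|\Gamma(\ell)|,$$
$$N(\Gamma)\le Q_\ell-2\varepsilon|\Gamma(\ell)|+3\varepsilon w .$$
Thus $\varepsilon|\Gamma(\ell)|\le Q_\ell-G_\ell(0,0)+U+4\varepsilon w$. Taking expectations gives the first bound in (6), and the first line above then gives the second. By Theorem III.1, the mass of $\mu_{\ell,M}$ is at least $1-o(1)$.

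*2) Good times.* Let $h(p)$ be the maximum of $B_0+N$ over paths from time $0$ to the point $p$. Let $h^*(p)$ be the maximum of $N+B_1$ over paths from $p$ to time $\ell$. Put $\delta:=M^{-2/3}$, and call $t\in[0,\ell]$ *good* if the following hold.

- (G1) $|\Gamma(t)|\le(1-3\delta)w$.
- (G2) Every path on $[0,\ell]$ with $|\gamma(t)|\le(1-\delta)w$ has $V(\gamma)\le V(\Gamma)$, with equality only if $\gamma\le\Gamma$ on $[t,\ell]$.

We claim that, uniformly in $t$,
$$\mathbb P[t\text{ is not good}]\le CM^{-1/3}+o(1). \tag{7}$$

The point $\Gamma(0)$ maximizes the symmetric random walk $B_0+h^*(0,\cdot)$ on $[-w,w]$. By the arcsine law, $|\Gamma(0)|\le(1-4\delta)w$ except with probability $C\sqrt\delta+o(1)$. In that case, by (5), $\Gamma$ lies between the rightmost maximizers started at the two points $x_\pm:=\pm(1-4\delta)w$. Their positions at time $t$ maximize $G_t(x_\pm,\cdot)+h^*(t,\cdot)$. By Corollary III.5, these positions are within $\delta w$ of $x_\pm$ except with probability $C/(\delta M)$. This accounts for (G1).

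By the same corollary with time reversed, paths attaining $h(t,\pm(1-\delta)w)$ start in $[-w,w]$ except with probability $C/(\delta M)$. Suppose that they do, and let $|y|\le(1-\delta)w$. Then $h(t,y)$ is attained by a path starting in $[-w,w]$, because a maximizer starting elsewhere meets one of these two paths and can adopt its initial segment. Hence any $\gamma$ as in (G2) can be changed on $[0,t]$ to start in $[-w,w]$ without lowering its value. Now (G2) follows from the definition of $\Gamma$, and (7) is proved.

*3) Irregular steps.* Divide $[0,\ell]$ into windows of duration $R:=\ell^{1/2}$. Call a step $p,q$ *regular* if $a+b\le M$ and the window containing $p$ begins at a good time. A step has duration $(a+b)/2$, so at most $2\ell/M$ steps have $a+b>M$.

In the coordinates $t\pm x$, the part of $\Gamma$ in any window lies in one of $O(\ell)$ fixed squares of side $4R$. Such a square contains an increasing sequence of $k\ge24R$ points with probability at most $(4R)^{2k}/(k!)^2\le4^{-k}$. Thus each window holds at most $24R+1$ points of $\Gamma$, apart from an excess of total expectation $o(1)$. By (7), the expected number of irregular steps is at most $(CM^{-1/3}+o(1))\ell$.

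*4) Conditions on a regular step.* Fix $p=(t,x)$ and $q=p+(\frac{a+b}2,\frac{a-b}2)$. The paths from $p$ to $q$ fill a rectangle $\mathcal D$, whose other corners are
$$r_+:=p+(a/2,a/2),\qquad r_-:=p+(b/2,-b/2).$$
Put $w_1:=(1-\delta)w-2R$. Let $I_\pm$ be the constant-time segment from $r_\pm$ to the position $\pm w_1$, and let $y_\pm$ be its length.

Suppose that $p,q$ is a regular step for the configuration $\Pi\cup\{p,q\}$. For large $\ell$, (G1) gives $|x|\le(1-2\delta)w$, and (G2) applies to every path that meets $\mathcal D\cup I_+\cup I_-$. Compute $h$ and $h^*$ from $\Pi$ alone, and let $m:=h(p)+h^*(q)$. We claim that

- (a) $\mathcal D$ contains no point of $\Pi$;
- (b) $h(r_+)=h(p)$ and $h^*(r_+)=h^*(q)$;
- (c) $h(r_-)-h(p)$ and $h^*(r_-)-h^*(q)$ both lie in $\{0,1\}$;
- (d) $h+h^*\le m+1$ on $I_+$, and $h+h^*\le m+2$ on $I_-$.

A point in $\mathcal D$ could be inserted into $\Gamma$, so (a) holds. Also $V(\Gamma)\le m+2$. By (G2), a path meeting $\mathcal D\cup I_+\cup I_-$ therefore has value at most $m+2$. Its value is at most $m+1$ if it is strictly to the right of $\Gamma$ at some time in $[t,\ell]$.

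Consider a path that attains $h(r_+)$, continues to $q$, and then attains $h^*(q)$. Its value is at least $h(r_+)+1+h^*(q)$. At time $t$ it is either strictly to the right of $p$, or it passes through $p$ and gains one more point. In both cases $h(r_+)\le h(p)$, and the reverse inequality always holds. A path through $p$ and $r_+$ that attains $h(p)$ and $h^*(r_+)$ gives the other half of (b) in the same way.

Using $r_-$ in place of $r_+$, with the bound $m+2$, gives (c). Optimal paths through the points of $I_\pm$ give (d), since $I_+\setminus\{r_+\}$ is strictly to the right of $\Gamma$ and (b) covers $r_+$.

*5) The intensity of regular steps.* Extend $I_\pm$ to half-lines. Joining them through $p$ gives an earlier curve, and joining them through $q$ gives a later curve. The values of $h$ on the earlier curve, the values of $h^*$ on the later curve, and $\Pi\cap\mathcal D$ depend on disjoint regions. They are therefore independent.

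By Theorem III.2, the two differences in (b) are Poisson with means $a$ and $b$, and those in (c) are Poisson with means $b$ and $a$. Along each of $I_\pm$, the function $h+h^*$ changes as a sum of two 1-walks. All of these are independent. Hence (a)–(d) hold with probability
$$e^{-ab}\,e^{-2a-2b}\,P_1(y_+)\big[P_2(y_-)+(a+b)P_1(y_-)+ab\,P_0(y_-)\big].$$
By Lemma III.3(ii), this equals
$$(1+o(1))\,\frac{f(a,b)}{\pi\sqrt{w_1^2-x^2}},$$
uniformly for $a+b\le M$ and $|x|\le(1-2\delta)w$.

By the Mecke formula [17, Theorem 4.4], the expected number of regular steps with type in a given set is at most the integral of this probability against $2\,dt\,dx\,da\,db$. Since $\int_{-w_1}^{w_1}dx/(\pi\sqrt{w_1^2-x^2})=1$, the regular part of $\mu_{\ell,M}$ is at most $(1+o(1))\mu$. By parts 1 and 3, it has mass at least $1-CM^{-1/3}-o(1)$, and the remaining part has mass at most $CM^{-1/3}+o(1)$. The theorem follows. ∎

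A straight step of type $(a,b)$ has Lorentzian length $\sqrt{ab}$, and there are about two steps per unit time. Integrating the survival function and substituting $a=\cosh r-1$, we obtain the constant in (1):
$$2\int\sqrt{ab}\,d\mu=\frac12\iint\frac{e^{-2a-2b-ab}}{\sqrt{ab}}\,da\,db=\frac{\sqrt\pi}2\int_0^\infty\frac{e^{-2a}\,da}{\sqrt{a(a+2)}}=\tau_0. \tag{8}$$

**Corollary V.2 (Long paths of large Lorentzian length).** *Let $0<\tau<\tau_0$. There is a constant $C_\tau$ such that, for every $\ell>0$, some random path $\gamma$ from $(0,0)$ to $(\ell,0)$ satisfies*
$$\mathbb EN(\gamma)\ge2\ell-C_\tau\ell^{1/3},\qquad\mathbb E\sigma(\gamma)\ge\tau\ell .$$

*Proof.* For bounded $\ell$ the constant path suffices, so we consider large $\ell$. Choose $\eta>0$ with $\tau_0-2\eta\ge(1+2\eta)\tau$. Take the polygon through the endpoints of $\Gamma$ and its points of $\Pi$. By (8) and Theorem V.1, applied to a bounded truncation of $\sqrt{ab}$, we can fix $M$ so that this polygon has $\mathbb E\sigma\ge(\tau_0-\eta)\ell$ for all large $\ell$.

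By (6) we can fix $M'\ge M$ so that $|\Gamma(\ell)|>M'\ell^{2/3}$ with probability at most $\eta$. On that event, replace the polygon by a path attaining $G_\ell(0,0)$. The resulting path has $\mathbb E\sigma\ge(\tau_0-2\eta)\ell$. By (6) and Theorem III.1, it has $\mathbb EN\ge2\ell-C_\tau\ell^{1/3}$.

Its endpoints are within $M'\ell^{2/3}$ of $x=0$, and they are independent of $\Pi$ outside the time interval $[0,\ell]$. Join them to $(-\eta\ell,0)$ and $(\ell+\eta\ell,0)$ by longest paths. By Theorem III.1, each added part contains on average at least $2\eta\ell-C_\tau\ell^{1/3}$ points. This proves the claim for the duration $(1+2\eta)\ell$, and hence for all large durations. ∎

### B. The Weighted Longest Path Policy

Let $v>v_0$, so that $u<\tau_0$. Set
$$\tau:=\frac{u+\tau_0}2,\qquad\eta:=\frac{\tau-u}4,\qquad A:=\frac{C_\tau}{\eta^2}.$$
These constants depend only on $v$. The following policy rewards both captures and depth. Near the deadline it plans over a shorter horizon and gives depth more weight.

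> **The Weighted Longest Path (WLP) policy**
>
> *Assumes:* The vehicle has moved to $x=0$, $z=H$, with $t\ge0$.
>
> 1. From the current state $(t,0,z)$, set $\ell:=\eta z$ and $\theta:=Az^{-2/3}$.
> 2. Form the graph on $(t,0)$, $(t+\ell,0)$ and the demands with time coordinate between them. Whenever $|\Delta x|\le\Delta t$ for two distinct vertices, join them by a directed edge of weight $1+\theta\sqrt{\Delta t^2-\Delta x^2}$.
> 3. Compute a path $\gamma$ of maximum weight from $(t,0)$ to $(t+\ell,0)$.
> 4. Follow $\gamma$ as in Lemma IV.2, and repeat.

The policy is causal by Lemma IV.2. The graph is acyclic, so an iteration takes time quadratic in the number of vertices. Our analysis is a drift-plus-penalty argument in the sense of [18].

**Theorem V.3 (Lower bound for the WLP policy).** *If $v>v_0$, then for all $\lambda$, $L$ and $W$,*
$$\mathbb F_{\rm cap}({\rm WLP})\ge\big(1-\tfrac A2H^{-2/3}\big)F_v .$$

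*Proof.* We may assume $AH^{-2/3}<2$. An iteration whose graph contains no demand does not decrease the depth. Every bounded time interval contains finitely many demands, so the starting times $t_0<t_1<\cdots$ of the iterations tend to infinity. Each $t_k$ is a stopping time for $\Pi$, and the depth at $t_k$ is determined by the points before $t_k$. Conditioned on these points, the later points are again Poisson.

Consider one iteration, and take expectations under this conditioning. By concavity, straightening a path between consecutive points does not decrease $\sigma$. Thus $\gamma$ maximizes $N+\theta\sigma$ over all paths with its endpoints. With $\Delta:=\sigma(\gamma)-u\ell$, Corollary V.2 gives
$$\mathbb E[N(\gamma)+\theta\Delta]\ge2\ell-C_\tau\ell^{1/3}+4\eta\theta\ell .$$

Let $\Psi(z):=3Az^{1/3}$. Then $\Psi'(z)=\theta$, and $|\Psi''|\le4\theta/z$ on $[z/2,\infty)$. Since $|\Delta|\le\ell=\eta z$,
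$$\Psi(z+\Delta)-\Psi(z)\ge\theta\Delta-2\eta\theta\ell .$$
Capping the depth at $H$ lowers $\Psi$ by at most $\Psi'(H)\ell=AH^{-2/3}\ell$. Moreover, $2\eta\theta\ell=2C_\tau z^{1/3}\ge C_\tau\ell^{1/3}$. Combining these estimates,
$$\mathbb E[N(\gamma)+\Psi(z^+)-\Psi(z)]\ge(2-AH^{-2/3})\,\ell .$$

Sum this over the iterations with $t_k<t$, an event determined at time $t_k$. The terms in $\Psi$ telescope and $0\le\Psi\le\Psi(H)$ at the start of each iteration, so
$$\mathbb EN[0,t+H]+\Psi(H)\ge(2-AH^{-2/3})(t-t_0).$$
The result follows from (4). ∎

We can now state the main result in the original parameters.

**Corollary V.4 (Optimal capture fraction).** *Let $v>v_0$ and $\Lambda:=\lambda\min\{L,vW\}^2/W$. Then*
$$\mathbb F^*\ge\mathbb F_{\rm cap}({\rm WLP})\ge(1-C_v\Lambda^{-1/3})F_v .$$
*If also $L\le vW$ and $\Lambda\ge C_v$, then $\mathbb F^*\le(1-c_v\Lambda^{-1/3})F_v$. For any fixed $L$ and $W$, as $\lambda\to\infty$, both $\mathbb F^*$ and $\mathbb F_{\rm cap}({\rm WLP})$ are*
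$$\Big(1-\frac1{v^2}\Big)^{-1/4}\sqrt{\frac2{\lambda W}}\;\Big(1-\Theta(\lambda^{-1/3})\Big).$$

*Proof.* We have $H^2\ge c_v\Lambda$ and $T^2=\kappa\lambda L^2/(2v^2W)$. Apply Theorems IV.4(iii) and V.3. ∎

**Remark V.5 (Bound comparison).** The limiting gain over the best deadline policy is 15.8% at $v=1.5$, 7.5% at $v=2$ and 1.0% at $v=5$. For $L\ge vW$, the quantity $\Lambda=v^2\lambda W$ does not depend on $L$. Hence, for $v>v_0$ and $\lambda W$ large, the WLP policy outperforms even the Non-causal Longest Path policy of [1], by a margin that persists as $L\to\infty$. □

## VI. Demand Speed Close to Vehicle Speed

For $1<v\le v_0$, a longest path may use more depth than it recovers. We first express the limiting capture fraction through a constrained longest path problem, and then show that the constraint matters when $v$ is close to one.

### A. The Limiting Capture Fraction

For $0<u<1$, let $g(u)$ be the supremum of $\mathbb EN(\gamma)/(2\ell)$ over all $\ell>0$ and all random paths $\gamma$ from $(0,0)$ to $(\ell,0)$ with $\mathbb E\sigma(\gamma)\ge u\ell$. The function $g$ is nonincreasing. By Theorem III.1 and Corollary V.2, $g\le1$, and $g(u)=1$ for $u<\tau_0$.

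Points of $\Pi$ that lie on no path between the two endpoints can be replaced by independent randomness. We may therefore concatenate independent copies of any such random path.

**Lemma VI.1 (Limit at high arrival rate).** *Let $v>1$. Every policy satisfies $\mathbb F_{\rm cap}\le g(u)F_v$. For fixed $v$, $L$ and $W$, we have $\mathbb F^*/F_v\to g(u)$ as $\lambda\to\infty$.*

*Proof.* By (3), the vehicle's path on $[0,t]$ has $\sigma\ge ut-Z$. Join both of its ends to $x=0$ by segments of duration $\omega$, and append a constant segment of duration $(Z+2u\omega)/(1-u)$. The resulting path has duration $\ell=t+O(1)$ and $\sigma\ge u\ell$. Thus $\mathbb EN[0,t]\le2g(u)\ell$, and (4) gives the upper bound.

Conversely, take an admissible pair $(\ell,\gamma)$ and $\varepsilon>0$. Append a constant segment of duration $\varepsilon\ell$, so that the mean Lorentzian length strictly exceeds $u(1+\varepsilon)\ell$. Concatenate $m$ independent copies, of total duration $\ell'$. If the result has $\sigma<u\ell'$, replace it by the constant path. By the law of large numbers, the expected number of points per unit time tends to $\mathbb EN(\gamma)/((1+\varepsilon)\ell)$ as $m\to\infty$.

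For fixed $m$ and large $\lambda$, we have $\ell'\le H/2$. By Lemma IV.2, the vehicle can then follow such paths causally, one after another, returning to depth $H$ each time. Letting $\lambda\to\infty$, then $m\to\infty$, and then $\varepsilon\to0$ proves the claim. ∎

### B. The Critical Speed

**Theorem VI.2 (Critical speed).** *There is an absolute constant $v_c\in[1.025,\,v_0]$ such that, for all fixed $L$ and $W$,*
$$\lim_{\lambda\to\infty}\frac{\mathbb F^*}{F_v}=1\ \text{ if }v>v_c,\qquad\lim_{\lambda\to\infty}\frac{\mathbb F^*}{F_v}<1\ \text{ if }1<v<v_c .$$
*Moreover, for $1<v\le v_0$,*
$$\lim_{\lambda\to\infty}\frac{\mathbb F^*}{F_{\rm dl}}\ge(1-\tau_0^2)^{-1/4}>1.22 .$$

*Proof.* Let $v_c:=\inf\{v>1:g(1/v)=1\}\le v_0$. The first two limits follow from Lemma VI.1 and the monotonicity of $g$.

To bound $v_c$ from below, we use a first moment estimate of the kind used in [13]. For a finite time-ordered sequence of points of $\Pi\cap\{t>0\}$, let $(\Delta t_i,\Delta x_i)$ be its increments, starting from the origin. Let $\Xi$ be the sum, over all such sequences including the empty one, of
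$$\prod_i\exp\Big(2-3\Delta t_i-\frac{41\,\Delta x_i^2}{2\Delta t_i}\Big).$$
Then $\mathbb E\,\Xi=\sum_{j\ge0}\alpha^j<\infty$, because
$$\alpha=2e^2\int_0^\infty e^{-3t}\sqrt{2\pi t/41}\,dt=\pi e^2\sqrt{2/1107}<0.99 .$$
For a path from the origin of duration $\ell$, the increments between its points satisfy
$$\sum_i\frac{\Delta x_i^2}{2\Delta t_i}\le\frac12\int\gamma'^2\le\ell-\sigma(\gamma).$$
Hence $2N(\gamma)\le3\ell+41(\ell-\sigma(\gamma))+\log\Xi$. Take expectations, and make $\ell$ large by concatenating copies. This gives $4g(u)\le3+41(1-u)$. Thus $g(u)<1$ for $u>40/41$, and $v_c\ge1.025$.

For the last claim, let $0<\tau<\tau_0\le u$, and put $k:=\sqrt{(1-u^2)/(1-\tau^2)}<1$. The map $(t,x)\mapsto(t/\sqrt k,\sqrt k\,x)$ preserves the law of $\Pi$. It sends the path $\gamma$ of Corollary V.2 to a path of duration $\ell/\sqrt k$ and slope $k\gamma'$, with the same number of points.

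The function $\chi(r):=\sqrt{1-k^2+k^2r^2}$ is convex and increasing for $r\ge0$, and $\sqrt{1-k^2\gamma'^2}=\chi(\sqrt{1-\gamma'^2})$. By Jensen's inequality, the new path has mean Lorentzian length at least $\chi(\tau)=u$ per unit time. Letting $\ell\to\infty$ gives $g(u)\ge\sqrt k$. Therefore
$$\lim_{\lambda\to\infty}\mathbb F^*/F_{\rm dl}=g(u)\sqrt\kappa\ge(1-\tau^2)^{-1/4},$$
and we let $\tau\uparrow\tau_0$. ∎

## VII. Conclusions

We showed that at high arrival rates, and for every demand speed $v>1$, a vehicle captures strictly more demands by leaving the deadline. For $v>v_0\approx1.341$ we found the leading term of the optimal causal capture fraction and the order of the next term, and the Weighted Longest Path policy matches both. Below a critical speed, the need to recover depth makes the leading term strictly smaller than this formula.

Several questions remain open. Longest paths are not unique, and the rightmost one need not have the greatest Lorentzian length, so we expect that $v_c<v_0$. We do not know $v_c$, the value of $g(1/v)$ for $v<v_c$, or whether the $\lambda^{-1/3}$ term has a limiting coefficient. Our constants are not optimized, and we have not evaluated the policy at moderate arrival rates.

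## References

[1] S. L. Smith, S. D. Bopardikar and F. Bullo, "A dynamic boundary guarding problem with translating targets," *IEEE Conf. on Decision and Control*, 2009. Numbering as in arXiv:0908.3929.

[2] M. Hammar and B. J. Nilsson, "Approximation results for kinetic variants of TSP," *Discrete Comput. Geom.*, vol. 27, 2002.

[3] C. S. Helvig, G. Robins and A. Zelikovsky, "The moving-target traveling salesman problem," *J. Algorithms*, vol. 49, 2003.

[4] D. J. Bertsimas and G. J. van Ryzin, "A stochastic and dynamic vehicle routing problem in the Euclidean plane," *Oper. Res.*, vol. 39, 1991.

[5] S. D. Bopardikar, S. L. Smith, F. Bullo and J. P. Hespanha, "Dynamic vehicle routing for translating demands: Stability analysis and receding-horizon policies," *IEEE Trans. Automat. Control*, vol. 55, 2010.

[6] S. D. Bopardikar, S. L. Smith and F. Bullo, "On dynamic vehicle routing with time constraints," *IEEE Trans. Robotics*, vol. 30, 2014.

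[7] S. Bajaj and S. D. Bopardikar, "Dynamic boundary guarding against radially incoming targets," arXiv:1909.01855.

[8] J. Baik, P. Deift and K. Johansson, "On the distribution of the length of the longest increasing subsequence of random permutations," *J. Amer. Math. Soc.*, vol. 12, 1999.

[9] E. Cator and P. Groeneboom, "Hammersley's process with sources and sinks," *Ann. Probab.*, vol. 33, 2005.

[10] E. Cator and P. Groeneboom, "Second class particles and cube root asymptotics for Hammersley's process," *Ann. Probab.*, vol. 34, 2006.

[11] M. Prähofer and H. Spohn, "Exact scaling functions for one-dimensional stationary KPZ growth," *J. Stat. Phys.*, vol. 115, 2004.

[12] P. S. Dey, M. Joseph and R. Peled, "Longest increasing path within the critical strip," arXiv:1808.08407.

[13] Q. Berger and N. Torri, "Entropy-controlled last-passage percolation," *Ann. Appl. Probab.*, vol. 29, 2019.

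[14] F. Ma and S. Karaman, "On sensing, agility, and computation requirements for a data-gathering agile robotic vehicle," arXiv:1704.02075.

[15] J. B. Martin, A. Sly and L. Zhang, "Convergence of the environment seen from geodesics in exponential last-passage percolation," arXiv:2106.05242.

[16] E. J. Gumbel, "Bivariate exponential distributions," *J. Amer. Statist. Assoc.*, vol. 55, 1960.

[17] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[18] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.
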